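# A Short Proof of the Anh–Khanh Existence Theorem for Symmetric Quasiequilibrium Problems with Closed Constraint Sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** Anh and Khanh gave five conditions for the solvability of symmetric multivalued vector quasiequilibrium problems in Hausdorff topological vector spaces. We derive their theorem from one application of Brouwer's theorem. The constraint maps are taken to have closed values. This hypothesis is used in the original proof but missing from the statement, and an example shows that it cannot be omitted. Without it, the five conditions still yield a point in the closure of the constraint set that satisfies all the equilibrium relations. The new argument also avoids an invalid KKM step in the original one.

**Keywords:** Symmetric Quasiequilibrium Problems, Open Fibers, Brouwer's Theorem, Nash's Map, Coincidence Points

## 1 Introduction

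A symmetric quasiequilibrium problem couples two equilibrium problems, in the sense of Blum and Oettli (1994), whose constraints depend on the unknown. The scalar model is due to Noor and Oettli (1994), and a vector version to Fu (2003). Anh and Khanh (2006) treated multivalued data without local convexity. Their argument combines the KKM–Fan theorem (Fan, 1984) with the fixed point theorem of Tarafdar (1987), and we know of no other proof of their result.

Related symmetric problems have since been solved, under different hypotheses, by the Kakutani–Fan–Glicksberg theorem (Chen et al., 2012) and by scalarization with a maximal element lemma (Lashkaripour and Karamian, 2017). The closest general method is that of maximal elements for families of maps (Deguire et al., 1999; Ansari et al., 2002). In its usual form it requires each map to have open fibers, which the conditions of Anh and Khanh do not guarantee (Example 2.2).

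Our aim is a short proof that uses no existence theorem other than Brouwer's. It rests on two observations. First, the continuity assumption on the constraint maps forces them to be constant. Second, on a product of polytopes the joint closedness assumption splits into a separate condition for each of the two problems. The first observation is elementary, and we claim no priority for it. The remaining ingredients are classical: reduction to a compact convex set under a coercivity condition of the kind in Fan (1984), continuous weights attached to an open cover as in Browder (1968), and the map used by Nash (1951) for finite games.

Throughout, $X$ and $Y$ are Hausdorff topological vector spaces and $Z$ is a topological vector space. The sets $K\subseteq X$, $D\subseteq Y$ and $C\subseteq Z$ are nonempty, closed and convex, and $\operatorname{int}C\ne\emptyset$. The maps $S,A:K\times D\to2^K$ and $T,B:K\times D\to2^D$ have nonempty values, and the values of $S$ and $T$ are convex. Given $F:K\times D\times K\to2^Z$ and $G:D\times K\times D\to2^Z$, the two problems are as follows.

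**(SVQEP$_1$)** Find $\bar z=(\bar x,\bar y)\in K\times D$ with $\bar z\in S(\bar z)\times T(\bar z)$ and

$$
\begin{aligned}
F(u,\bar y,x^*)&\not\subseteq-\operatorname{int}C &&\text{for all }u\in S(\bar z),\ x^*\in A(\bar z),\\
G(v,\bar x,y^*)&\not\subseteq-\operatorname{int}C &&\text{for all }v\in T(\bar z),\ y^*\in B(\bar z).
\end{aligned}\tag{1}
$$

**(SVQEP$_2$)** The same, with "$\subseteq Z\setminus-\operatorname{int}C$" in place of "$\not\subseteq-\operatorname{int}C$".

Section 2 contains the proof, followed by two examples concerning the original statement and argument. Section 3 applies the method to nonconstant constraints and to coincidence points. We end this section with the facts that will be used.

A multifunction $H$ is *upper semicontinuous* (usc) if $\{z\mid H(z)\subseteq U\}$ is open for every open set $U$. Its *fibers* are the sets $H^{-1}(u)=\{z\mid u\in H(z)\}$. We write $\operatorname{co}$ for the convex hull and $\operatorname{cl}$ for the closure.

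The convex hull of a compact convex set and finitely many points is compact: if the set is nonempty, the hull is a continuous image of its product with a simplex. A *polytope* is the convex hull of a nonempty finite set. In a Hausdorff topological vector space it carries its Euclidean topology, so Brouwer's theorem takes the following form.

**Lemma 1.1** (Brouwer, 1911) *Every continuous map of a polytope in a Hausdorff topological vector space into itself has a fixed point.*

## 2 Main results

We first restate the convexity notion of Anh and Khanh in terms of level sets.

**Definition 2.1** Let $A_0$ be a nonempty set. A map $H:K\times A_0\to2^Z$ is *$0$-level $C$-quasiconvex relative to $A_0$ of type 1* if
$$\{u\in K\mid H(u,x^*)\subseteq-\operatorname{int}C\text{ for some }x^*\in A_0\}$$
is convex. For *type 2*, the inclusion is replaced by $H(u,x^*)\cap-\operatorname{int}C\neq\emptyset$. The same terms are used with $D$ in place of $K$.

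The original definition is made for nonempty convex $A_0$. Thus the nonemptiness of the values of $A$ and $B$ is already implicit in condition (ii) below. Their convexity will not be needed.

Conditions (i)–(v) are those of Theorem 2.1 in Anh and Khanh (2006).

**Theorem 2.1** *Suppose that the following hold.*

(i) *For all $z=(x,y)\in K\times D$ and $(x^*,y^*)\in A(z)\times B(z)$, neither $F(x,y,x^*)$ nor $G(y,x,y^*)$ is contained in $-\operatorname{int}C$.*

(ii) *For all $z=(x,y)\in K\times D$, the maps $F(\cdot,y,\cdot)$ and $G(\cdot,x,\cdot)$ are $0$-level $C$-quasiconvex of type 1, relative to $A(z)$ and $B(z)$ respectively.*

(iii) *For all $(u,v)\in K\times D$, the points $z=(x,y)$ such that*
$$F(u,y,x^*)\not\subseteq-\operatorname{int}C\ \text{ and }\ G(v,x,y^*)\not\subseteq-\operatorname{int}C\quad\text{for all }(x^*,y^*)\in A(z)\times B(z)$$
*form a closed subset of $K\times D$.*

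(iv) *$S$ and $T$ are usc, and their fibers are open in $K\times D$.*

(v) *If $K\times D$ is not compact, it contains a nonempty compact set $\overline K\times\overline D$, and a set $K_0\times D_0$ lying in a compact convex subset of $K\times D$, with the following property. For each $z=(x,y)\in(K\times D)\setminus(\overline K\times\overline D)$ there are $(u,v)\in(K_0\times D_0)\cap(S(z)\times T(z))$ and $(x^*,y^*)\in A(z)\times B(z)$ with $F(u,y,x^*)\subseteq-\operatorname{int}C$ or $G(v,x,y^*)\subseteq-\operatorname{int}C$.*

*Then some $\bar z\in K\times D$ satisfies (1) and lies in $\operatorname{cl}S(\bar z)\times\operatorname{cl}T(\bar z)$. In particular, if $S$ and $T$ have closed values, (SVQEP$_1$) has a solution.*

**Proof.** For $z=(x,y)$ and $w=(u,v)$ in $K\times D$, put
$$
\begin{aligned}
P(z)&=\{u\in K\mid F(u,y,x^*)\subseteq-\operatorname{int}C\text{ for some }x^*\in A(z)\},\\
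Q(z)&=\{v\in D\mid G(v,x,y^*)\subseteq-\operatorname{int}C\text{ for some }y^*\in B(z)\},\\
O(w)&=\{z\in K\times D\mid u\in P(z)\text{ or }v\in Q(z)\}.
\end{aligned}
$$
Each $O(w)$ is open in $K\times D$ by (iii). Conditions (i) and (ii) give
$$x\notin\operatorname{co}P(z),\qquad y\notin\operatorname{co}Q(z).\tag{2}$$
By (v), $K\times D$ contains a compact set $M$ and a compact convex set $L$ such that
$$\text{each }z\in (K\times D)\setminus M\text{ lies in }O(w)\text{ for some }w\in L\cap(S(z)\times T(z)).\tag{3}$$
(If $K\times D$ is compact, take $M=L=K\times D$.)

*Step 1: the constraints are constant.* The complement of the open set $S^{-1}(u)$ is $\{z\mid S(z)\subseteq K\setminus\{u\}\}$, which is open because $S$ is usc. Since $K\times D$ is connected, each fiber is empty or all of $K\times D$. Hence $S$ is constant, and likewise $T$.

Write $\Omega=S(z)\times T(z)$. We need a point of $\operatorname{cl}\Omega$ outside all the sets $O(w)$, $w\in\Omega$. Suppose instead that these sets cover $\operatorname{cl}\Omega$.

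*Step 2: reduction to a polytope.* Choose a nonempty finite $N\subseteq\Omega$ such that the sets $O(w)$, $w\in N$, cover the compact set $M\cap\operatorname{cl}\Omega$. Let $H$ be the product of the projections of $\operatorname{co}\big(N\cup(L\cap\operatorname{cl}\Omega)\big)$ to $X$ and to $Y$. Then $H$ is a compact convex subset of $\operatorname{cl}\Omega$.

The sets $O(w)$ with $w\in H$ cover $H$: use $N$ for the points in $M$, and (3) for the others. Take a finite subcover $O(u_1,v_1),\dots,O(u_n,v_n)$. It covers the polytope
$$\Delta=\operatorname{co}\{u_1,\dots,u_n\}\times\operatorname{co}\{v_1,\dots,v_n\}\subseteq H.$$

*Step 3: Nash's map.* By Step 2, $\Delta$ is the union of the $2n$ sets
$$U_i=\{z\in\Delta\mid u_i\in P(z)\},\qquad V_i=\{z\in\Delta\mid v_i\in Q(z)\}.$$
By (2), no point of $\Delta$ belongs to all the $V_j$. Therefore
$$U_i=\bigcap_{j=1}^n(U_i\cup V_j)=\Delta\cap\bigcap_{j=1}^nO(u_i,v_j)\tag{4}$$
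is open in $\Delta$. By symmetry, so is each $V_i$.

Choose continuous functions $a_i,b_i:\Delta\to[0,\infty)$ that are positive exactly on $U_i$ and $V_i$ respectively. (Take the Euclidean distance to the complement in $\Delta$, or the constant $1$ if the complement is empty.) The map
$$z=(x,y)\longmapsto\left(\frac{x+\sum_i a_i(z)u_i}{1+\sum_i a_i(z)},\ \frac{y+\sum_i b_i(z)v_i}{1+\sum_i b_i(z)}\right)$$
sends $\Delta$ continuously into itself. By Lemma 1.1 it has a fixed point $z=(x,y)$, at which
$$\sum_i a_i(z)(u_i-x)=0,\qquad\sum_i b_i(z)(v_i-y)=0.\tag{5}$$
Since the $U_i$ and $V_i$ cover $\Delta$, at least one coefficient in (5) is positive. If it occurs in the first sum, then $x\in\operatorname{co}\{u_i\mid z\in U_i\}\subseteq\operatorname{co}P(z)$. If it occurs in the second, then $y\in\operatorname{co}Q(z)$. Both cases contradict (2). $\square$

The second problem needs no new argument.

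**Theorem 2.2** *Suppose that (i)–(v) hold with type 2 in (ii), and with containment in $-\operatorname{int}C$ replaced by nonempty intersection with $-\operatorname{int}C$ in (i), (iii) and (v), including where it is negated. If $S$ and $T$ have closed values, then (SVQEP$_2$) has a solution.*

**Proof.** Make the same replacement in the definitions of $P$ and $Q$. The sets $O(w)$ are again open, and (2) and (3) hold. Steps 1–3 use nothing else about $F$ and $G$. $\square$

Anh and Khanh do not list closed values among their hypotheses, but they invoke them to show that the fixed point set of $S\times T$ is closed. Read without this hypothesis, their statement is false.

**Example 2.1** (Closed values cannot be omitted). Take $X=Y=Z=\mathbb R$, $C=\mathbb R_+$ and $K=D=[0,1]$. Let $S\equiv(0,1]$, $T\equiv D$, $A(x,y)=\{x\}$, $B(x,y)=\{y\}$, and
$$F(u,y,x^*)=\{u-x^*\},\qquad G\equiv\{0\}.$$
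Then $P(x,y)=[0,x)$ and $Q(x,y)=\emptyset$, so (i) and (ii) hold. The set in (iii) is $[0,u]\times D$, and (iv) and (v) are trivial. For a solution, $\bar x$ would have to be the least element of $(0,1]$, so there is none. The points supplied by Theorem 2.1 are those with $\bar x=0$.

The next example explains why the two problems are separated in (4), and why this is done only on a polytope.

**Example 2.2** (The conditions give neither open fibers of $P$ nor a KKM map). Take $X=Z=\mathbb R$, $Y=\mathbb R^2$, $C=\mathbb R_+$ and $K=[0,1]$, and let $D$ be the closed unit disc. Let $S\equiv K$, $T\equiv D$, $A(x,y)=\{x\}$ and $B(x,y)=\{y\}$. Fix a unit vector $e$, let $\Gamma$ be the unit circle with $e$ removed, and put
$$
F(u,y,x^*)=\begin{cases}\{0\}&\text{if }y\in\Gamma,\\ \{u-x^*\}&\text{otherwise,}\end{cases}
\qquad G(v,x,y^*)=\{\langle v-y^*,y^*\rangle\}.
$$
Conditions (i), (ii), (iv) and (v) are immediate. Since $\langle v-y,y\rangle<0$ whenever $|y|=1$ and $v\in D\setminus\{y\}$, we have
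$$O(u,v)=\{(x,y)\mid\langle v-y,y\rangle<0\}\cup\{(x,y)\mid x>u,\ y\notin\Gamma\cap\{v\}\}.$$
This set is open in $K\times D$, so (iii) holds. However, the fiber $P^{-1}(0)=(0,1]\times(D\setminus\Gamma)$ is not open.

For these data, the original proof asserts that $w\mapsto(K\times D)\setminus O(w)$ is a KKM map. This means that the convex hull of any finite set is covered by the images of its points. But the midpoint $(\tfrac12,\tfrac e2)$ of $(0,e)$ and $(1,0)$ lies in both $O(0,e)$ and $O(1,0)$, so the assertion fails. The reason is that "$u\in P(z)$ or $v\in Q(z)$" need not define a convex set of pairs $(u,v)$.

## 3 Applications

### 3.1 A problem with nonconstant constraints

By Step 1, condition (iv) excludes constraints that actually vary. Steps 2 and 3 can handle such constraints as well. Put
$$E_S=\{z=(x,y)\in K\times D\mid x\in S(z)\},\qquad E_T=\{z=(x,y)\in K\times D\mid y\in T(z)\}.$$

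**Proposition 3.1** *Suppose that (i), (ii), (iii) and (v) hold, that $S$ and $T$ have open fibers, and that $E_S$ and $E_T$ are closed. Then (SVQEP$_1$) has a solution.*

For instance, on $K=[0,1]$ the nonconstant map $S(x,y)=\{u\in K\mid |u-x|<\frac12\}$ has open fibers, and $E_S=K\times D$.

**Proof.** Keep the notation of the proof of Theorem 2.1, and take complements in $K\times D$. The sets
$$W(u,v)=S^{-1}(u)\cap T^{-1}(v)\cap\big(O(u,v)\cup E_S^c\cup E_T^c\big)$$
are open. If there is no solution, they cover $K\times D$. By (3), each $z\notin M$ lies in some $W(w)$ with $w\in L$. Step 2, with $W$ in place of $O$ and $K\times D$ in place of $\Omega$, therefore gives points $(u_i,v_i)$ such that the sets $W(u_i,v_i)$ cover the associated polytope $\Delta$.

The sets $U_i$ and $V_i$ are open in $\Delta$ by (4), whose derivation did not use any covering property. Hence the sets
$$U_i'=\Delta\cap S^{-1}(u_i)\cap(U_i\cup E_S^c),\qquad V_i'=\Delta\cap T^{-1}(v_i)\cap(V_i\cup E_T^c)$$
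form an open cover of $\Delta$. Use this cover to define the weights in Step 3.

By (5) and symmetry, we may assume that the fixed point $z=(x,y)$ satisfies $x\in\operatorname{co}\{u_i\mid z\in U_i'\}$. These $u_i$ belong to the convex set $S(z)$, so $z\in E_S$. Then $z\in U_i'$ implies $z\in U_i$. Thus $x\in\operatorname{co}P(z)$, contrary to (2). $\square$

### 3.2 A coincidence point problem

Corollary 3.2 of Anh and Khanh (2006) follows from Step 1 alone, and its assumption that $K$ and $D$ are compact is unnecessary.

**Corollary 3.2** *Let $U:D\to2^K$ and $V:K\to2^D$ be usc, with nonempty values and open fibers. Then there is $(\bar x,\bar y)\in K\times D$ with $\bar x\in U(\bar y)$ and $\bar y\in V(\bar x)$.*

**Proof.** As in Step 1, $U$ and $V$ are constant. Take any $\bar x$ in the value of $U$ and any $\bar y$ in the value of $V$. $\square$
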